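\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{titlesec}
\titlelabel{\thetitle. }
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{THE OPTIMAL EXPONENT OF THE CONDITION NUMBER FOR FRANK--WOLFE TYPE METHODS ON EUCLIDEAN PROBLEMS WITH AN INTERIOR SOLUTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

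\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of a convex function on Euclidean space, $L$-smooth and gradient dominated with constant $\mu$, over a convex compact set lying between the balls of radii $r<R$ around a minimizer. The adaptive Frank--Wolfe method is known to reach relative accuracy $\varepsilon$ in $O(K\ln(1/\varepsilon))$ iterations, where $K=LR^2/(\mu r^2)$. We determine how far this estimate can be improved, independently of the dimension, by methods that apply the linear minimization oracle to linear combinations of gradients and move in the affine hull of the starting point and the oracle's answers. For $K\geq128$ and $\varepsilon\leq1/4$, the optimal number of oracle calls is, up to absolute constants,
\[
K^{\gamma}\ln\frac1\varepsilon,\qquad \gamma=\Big(1+\frac2\pi\arcsin\frac rR\Big)^{-1}.
\]
The lower bound holds on strongly convex quadratics, even if the coefficients of the method are chosen with full knowledge of the problem. The upper bound is attained by an explicit method with feasible iterates, which knows $L,\mu,r,R$ and averages both the gradients and the oracle's answers with damped power-law weights. For $R\geq4r$, a planar example with a vertex oracle shows that no choice of step sizes in the classical method gives an exponent below $1$.
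\end{abstract}

\section*{Introduction}

The conditional gradient method goes back to Frank and Wolfe \cite{FW}. It accesses the feasible set only through a linear minimization oracle (LMO), and on smooth convex problems its error after $k$ steps is $O(1/k)$. The oldest setting in which it converges geometrically for general feasible sets is that of a strongly convex objective with an interior solution \cite{GM}; see also \cite{LJ13} and the book \cite{Braun}. Aivazian, Stonyakin, Pasechnyuk, Alkousa and Raigorodskii \cite{ASPAR}, building on \cite{Pedregosa}, proved such an estimate for an adaptive step size, with strong convexity weakened to convexity and gradient dominance. If the feasible set lies between the balls of radii $r$ and $R$ around a solution, their method halves the error in $O(K)$ iterations, where $K=LR^2/(\mu r^2)$.

This is linear in the condition number $L/\mu$, whereas the optimal dependence for gradient methods is $\sqrt{L/\mu}$ \cite{Nesterov}. Conditional gradient sliding \cite{LZ} attains the square root in the number of gradient evaluations. It does so by computing approximate projections, and hence applies the LMO to vectors that are not combinations of gradients. On polytopes, acceleration is also possible after an initial phase whose length depends on the polytope \cite{DCP}. The lower bounds in \cite{Jaggi,Lan,Halbey,GL,Pokutta} concern sublinear rates. For methods that, like the one in \cite{ASPAR}, pass only gradient information to the LMO, we know of no earlier dimension-free result that excludes either of the exponents $1/2$ and $1$.

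We show that both are wrong. For the Euclidean norm and the class of methods in Definition~\ref{def:class}, the optimal dimension-free exponent is
\[
\gamma=\frac{1}{1+\frac2\pi\arcsin(r/R)}.
\]
It equals $2/3$ for $R=\sqrt2\,r$ and $3/4$ for $R=2r$, and it takes every value in $(1/2,1)$. Thus, for each fixed $R/r>1$, the estimate of \cite{ASPAR} can be improved by a power of the condition number, but full acceleration is impossible within this class.

The exponent has a geometric explanation. Seen from the solution, the answer of the LMO to a query $m$ points along $-m$ up to the angle $\arccos(r/R)$. Momentum sums the gradients, and summation shifts the phase of a slowly varying sequence by almost $\pi/2$. This leaves little room for angular error; accordingly, the guarantees of \cite{Vasin} for acceleration under relative gradient error require the error to vanish with $\mu/L$. Summation of a fractional order $b$ shifts the phase only by $\pi b/2$. We choose $b$ so that the two angles add up to $\pi/2$, and apply one half of the summation before the oracle and the other half after it.

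Several tools are borrowed. The upper bound uses a frequency-domain inequality in the spirit of \cite{LRP}, and passes from a regret bound to an accelerated rate as in \cite{Cutkosky}. Splitting summation into two equal convolutions is familiar from private counting \cite{FHU}. The lower bound combines the chain quadratic of \cite{Nesterov} with a conditional basis of Babenko's type \cite{Babenko}, which we analyze by the argument of Helson and Szeg\H{o} \cite{HS}. Chain constructions for an LMO were used on strongly convex sets in \cite{GL}.

Three sections follow. Section~\ref{sec:scheme} fixes the assumptions and the class of methods. Section~\ref{sec:upper} describes the new method and proves its rate, first for convex functions and then under gradient dominance. Section~\ref{sec:lower} contains the matching lower bound and the example for arbitrary step sizes.

\section{General scheme of Frank--Wolfe type methods}\label{sec:scheme}

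We consider the problem
\[
\min_{x\in Q}f(x),
\]
where $Q$ is a convex compact subset of the Euclidean space $\mathbb R^n$, and $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient. We assume throughout that some solution $x^*$ satisfies
\begin{equation}\label{eq:balls}
B(x^*,r)\subset Q\subset B(x^*,R),\qquad 0<r<R,
\end{equation}
where the balls are closed. One may always take for $R$ the diameter $D$ of $Q$, and conversely $D\leq2R$. By \eqref{eq:balls}, $\nabla f(x^*)=0$. We write $h(x)=f(x)-f(x^*)$ and denote by $X^*$ the set of minimizers of $f$ on $\mathbb R^n$. For all $x,y$ we have \cite[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{eq:coco}
f(y)\geq f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
\end{equation}
In particular, $h(y)\geq\|\nabla f(y)\|^2/(2L)$.

\subsection{The class of methods}

For $m\neq0$, let $\LMO(m)$ be any minimizer of $\langle m,\cdot\rangle$ on $Q$. The classical method is
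\begin{equation}\label{eq:FW}
x_{k+1}=(1-\alpha_k)x_k+\alpha_k\LMO(\nabla f(x_k)),\qquad\alpha_k\in[0,1].
\end{equation}
We allow considerably more freedom.

\begin{definition}\label{def:class}
A method of Frank--Wolfe type starts at $x_0\in Q$ and makes calls of two kinds, in any order:
\begin{enumerate}
\item it evaluates $\nabla f$ at a point of the affine hull of $x_0$ and the previous answers of the LMO;
\item it calls the LMO at a nonzero linear combination of the previously evaluated gradients.
\end{enumerate}
Its output lies in the affine hull of $x_0$ and all answers of the LMO. The coefficients of all these combinations may depend on $f$ and $Q$ in any way.
\end{definition}

This enlarges the classes considered in \cite[Definition 1]{Garber} and \cite[Definition 2.3(d)]{Pokutta}. It contains \eqref{eq:FW} with any step-size rule, the away-step, pairwise and fully corrective variants \cite{LJ15}, and variants with averaged gradients \cite{Lan}. It does not contain the sliding method \cite{LZ}.

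\subsection{The known estimate for the adaptive step size}

\begin{definition}
The function $f$ is gradient dominated with constant $\mu\in(0,L]$ if $\|\nabla f(x)\|^2\geq2\mu h(x)$ for all $x\in\mathbb R^n$.
\end{definition}

Every $\mu$-strongly convex function has this property. In the notation of \cite{ASPAR}, $c^2=1/(2\mu)$. Gradient dominance implies quadratic growth \cite{Karimi}:
\begin{equation}\label{eq:QG}
\dist(x,X^*)^2\leq\frac2\mu\,h(x).
\end{equation}
Indeed, along the gradient flow $-\frac{d}{ds}\sqrt{h(x(s))}\geq\sqrt{\mu/2}\,\|\dot x(s)\|$, which bounds the length of the trajectory.

The following notation is used in the rest of the paper:
\begin{equation}\label{eq:notation}
K=\frac{LR^2}{\mu r^2},\qquad t=\frac rR,\qquad b=\frac2\pi\arcsin t,\qquad\gamma=\frac1{1+b},\qquad\rho=\sqrt{1-t^2}=\cos\frac{\pi b}2 .
\end{equation}
Note that $2t/\pi\leq b<1$.

The adaptive method of \cite{ASPAR} has the form \eqref{eq:FW}. Its estimates $L_k$ of the smoothness constant do not exceed $2L$ if the initial one does not. The proof of \cite[Theorem 2]{ASPAR} then gives
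\begin{equation}\label{eq:known}
h(x_{k+1})\leq\max\Big\{\frac12,\;1-\frac{\mu r^2}{L_kD^2}\Big\}h(x_k)\leq\Big(1-\frac1{8K}\Big)h(x_k).
\end{equation}

\section{Theoretical analysis of a Frank--Wolfe variant with power-law averaging}\label{sec:upper}

\subsection{The case of convex problems}

Fix an integer $T\geq2$, put $\beta=1-1/T$, and define weights $a_j$ by
\begin{equation}\label{eq:A}
A(z)=1+(1-\beta z)^{-b/2}=\sum_{j\geq0}a_jz^j .
\end{equation}
Thus $a_0=2$ and $a_j=\beta^j\prod_{i=1}^j(i-1+b/2)/i$ for $j\geq1$. The weights are positive and summable.

\begin{algorithm}[!ht]
\caption{Frank--Wolfe method with power-law averaging.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Point $x_0\in Q$, integer $T\geq2$, constants $L,r,R$.
\STATE $\tau=8/T$.
\FOR{$k=0,1,\ldots,T-2$}
\STATE $m_k=\sum_{j=0}^ka_{k-j}\nabla f(x_j)$.
\STATE $s_k=\LMO(m_k)$ (if $m_k=0$, take $s_k=x_0$).
\STATE $\lambda_k=r\|m_k\|/(64LR^2)$.
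\STATE $\displaystyle x_{k+1}=\frac{x_k+\tau x_0+\sum_{j=0}^ka_{k-j}\lambda_js_j}{1+\tau+\sum_{j=0}^ka_{k-j}\lambda_j}$.
\ENDFOR
\ENSURE $\bar x=\frac1T\sum_{k=0}^{T-1}x_k$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is of Frank--Wolfe type and makes fewer than $T$ calls of each kind. All its iterates are convex combinations of $x_0$ and answers of the LMO, so they are feasible. As in \cite{ASPAR}, the norm is used only to compute a scalar coefficient.

Both the upper and the lower bound rest on an elementary inequality. For $p\in[0,1]$ and $|\psi|\leq\pi/2$, concavity of the sine gives
\begin{equation}\label{eq:cos}
\cos p\psi-\cos\frac{p\pi}2=\int_{|\psi|}^{\pi/2}p\sin p\varphi\,d\varphi\geq p^2\int_{|\psi|}^{\pi/2}\sin\varphi\,d\varphi=p^2\cos\psi .
\end{equation}
We first estimate the function $A$ on the unit circle.

\begin{lemma}\label{lem:symbol}
If $|z|=1$, then
\[
\Re\big(zA(z)^2\big)-\rho|A(z)|^2\geq\frac{b^2T^{b-2}}{|1-\beta z|^2}-31|1-z|^2 .
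\]
\end{lemma}

\begin{proof}
Write $1-\beta z=ue^{-i\psi}$ with $u>0$ and $|\psi|<\pi/2$, and put $U=u^{-b/2}$, $\chi=|1-z|$. Then $A=1+Ue^{ib\psi/2}$. By \eqref{eq:cos} with $p=b$, we have $\cos b\psi-\rho\geq b^2\cos\psi$ and $1-\rho\geq b^2$. Hence
\begin{align*}
\Re A^2-\rho|A|^2&=(1-\rho)\Big(1+2U\cos\frac{b\psi}2\Big)+U^2(\cos b\psi-\rho)\\
&\geq b^2(1+\sqrt2\,U)+b^2u^{-b}\cos\psi .
\end{align*}
Since $u\geq u\cos\psi=1-\beta\Re z\geq1/T$, we have
\[
u^{-b}\cos\psi\geq T^{-1}u^{1-b}u^{-2}\geq T^{b-2}u^{-2}.
\]
It remains to prove that $S:=\Re\big((1-z)A^2\big)$ satisfies
\begin{equation}\label{eq:S}
S\leq b^2(1+\sqrt2\,U)+31\chi^2 .
\end{equation}
We have $\Re(1-z)=\chi^2/2$ and $|\Im A^2|=|2U\sin(b\psi/2)+U^2\sin b\psi|\leq\frac\pi2bU(1+U)$. Therefore
\[
S\leq\frac{\chi^2}2(1+U)^2+\frac\pi2\,b\chi U(1+U).
\]

If $U\leq3$, we use $\frac\pi2b\chi U\leq b^2+\frac{\pi^2}{16}\chi^2U^2$ and obtain
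\[
S\leq b^2(1+U)+\Big(8+\frac{9\pi^2}4\Big)\chi^2,
\]
which implies \eqref{eq:S}.

If $U>3$, we use $\chi\leq u+(1-\beta)\leq2u=2U^{-2/b}$. It gives $\chi U^2\leq2(U^2)^{1-1/b}\leq2e^{1-1/b}\leq2b$, so
\[
S\leq b^2\Big(\frac{2(1+U)^2}{U^4}+\pi\,\frac{1+U}U\Big)\leq b^2\Big(\frac{32}{81}+\frac{4\pi}3\Big)<5b^2<b^2(1+\sqrt2\,U).\qedhere
\]
\end{proof}

The next lemma shows that the double averaging tolerates arbitrary errors of relative size $\rho$ between its two halves. From now on, integrals without limits are taken over the unit circle with respect to normalized arc length.

\begin{lemma}\label{lem:regret}
Let $g_0,\ldots,g_{T-1}\in\mathbb R^n$, and put $g_k=0$ for all other integers $k$. Let $m_k=\sum_{j\leq k}a_{k-j}g_j$, and let $v_0,\ldots,v_{T-2}$ satisfy $\|v_k-m_k\|\leq\rho\|m_k\|$. Put
\[
p_k=\sum_{j=0}^{k-1}a_{k-1-j}v_j,\qquad G=\sum_{k=0}^{T-1}g_k,\qquad\Delta=\sum_{k=0}^T\|g_k-g_{k-1}\|^2 .
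\]
Then
\[
\sum_{k=0}^{T-1}\langle g_k,p_k\rangle\geq\frac{b^2}3\,T^{b-1}\|G\|^2-31\Delta .
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $q_j=\sum_{k>j}a_{k-1-j}g_k$. We have $m_j=0$ for $j<0$ and $q_j=0$ for $j\geq T-1$. Changing the order of summation and applying the Cauchy--Schwarz inequality, we get
\[
\sum_{k=0}^{T-1}\langle g_k,p_k\rangle=\sum_{j=0}^{T-2}\langle q_j,v_j\rangle\geq\sum_{j\in\mathbb Z}\langle q_j,m_j\rangle-\rho\Big(\sum_{j\in\mathbb Z}\|q_j\|^2\Big)^{1/2}\Big(\sum_{j\in\mathbb Z}\|m_j\|^2\Big)^{1/2}.
\]
Let $\hat g(z)=\sum_kg_kz^k$, and define $\hat m,\hat q$ in the same way. On the unit circle, $\hat m=A\hat g$ and $\hat q=\overline{zA}\,\hat g$. By Parseval's identity, both sums of squares equal $\int|A|^2\|\hat g\|^2$, and the right-hand side above equals
\[
\int\big(\Re(zA^2)-\rho|A|^2\big)\|\hat g\|^2 .
\]
By Lemma~\ref{lem:symbol} and Parseval's identity again, this is at least
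\[
b^2T^{b-2}\sum_{k\geq0}\|e_k\|^2-31\Delta,\qquad\text{where }e_k=\sum_{j\leq k}\beta^{k-j}g_j .
\]
Summing $g_k=e_k-\beta e_{k-1}$ gives $G=e_{T-1}+\frac1T\sum_{k=0}^{T-2}e_k$. Moreover, $\sum_{k\geq T-1}\|e_k\|^2=\|e_{T-1}\|^2/(1-\beta^2)$. The Cauchy--Schwarz inequality now yields
\[
\|G\|^2\leq\Big(1-\beta^2+\frac{T-1}{T^2}\Big)\sum_{k\geq0}\|e_k\|^2\leq\frac3T\sum_{k\geq0}\|e_k\|^2,
\]
and the lemma follows.
\end{proof}

We can now estimate the result of one run of the algorithm.

\begin{theorem}\label{thm:stage}
Let $f$ be convex with $L$-Lipschitz gradient on $\mathbb R^n$, and let \eqref{eq:balls} hold. Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:stage}
h(\bar x)\leq\frac{h(x_0)}4+\frac{384\,L\dist(x_0,X^*)^2}{b^2\,T^{1+b}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $g_k=\nabla f(x_k)$ and $h_k=h(x_k)$ for $0\leq k\leq T-1$, and
\[
v_k=\frac{r\|m_k\|}{R^2}(x^*-s_k),\qquad0\leq k\leq T-2 .
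\]
The first inclusion in \eqref{eq:balls} gives $\langle m_k,x^*-s_k\rangle\geq r\|m_k\|$, and the second gives $\|x^*-s_k\|\leq R$. Hence
\[
\|v_k-m_k\|^2\leq(t^2-2t^2+1)\|m_k\|^2=\rho^2\|m_k\|^2 .
\]
So Lemma~\ref{lem:regret} applies, and we use its notation. Line 6 of the algorithm can be written as
\begin{equation}\label{eq:step}
(x_k-x_{k-1})+\tau(x_k-x_0)+w_k(x_k-x^*)+\frac{p_k}{64L}=0,\qquad1\leq k\leq T-1,
\end{equation}
where $w_k=\sum_{j=0}^{k-1}a_{k-1-j}\lambda_j\geq0$.

Let $y$ be the point of $X^*$ nearest to $x_0$. By \eqref{eq:coco} and convexity,
\begin{gather*}
\langle g_k,x_k-x_{k-1}\rangle\geq h_k-h_{k-1}+\frac{\|g_k-g_{k-1}\|^2}{2L},\\
\langle g_k,x_k-x_0\rangle\geq h_k-\langle g_k,x_0-y\rangle,\qquad\langle g_k,x_k-x^*\rangle\geq0 .
\end{gather*}
Taking the inner product of \eqref{eq:step} with $g_k$, we obtain
\[
h_k-h_{k-1}+\frac{\|g_k-g_{k-1}\|^2}{2L}+\tau h_k+\frac{\langle g_k,p_k\rangle}{64L}\leq\tau\langle g_k,x_0-y\rangle .
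\]
We sum over $k=1,\ldots,T-1$, add the inequality $\tau h_0\leq\tau\langle g_0,x_0-y\rangle$, and use
\[
h_{T-1}-h_0\geq\frac{\|g_{T-1}\|^2+\|g_0\|^2}{2L}-2h_0 .
\]
Since $p_0=0$, the result is
\[
\tau\sum_{k=0}^{T-1}h_k+\frac\Delta{2L}+\frac1{64L}\sum_{k=0}^{T-1}\langle g_k,p_k\rangle\leq2h_0+\tau\langle G,x_0-y\rangle .
\]
Now apply Lemma~\ref{lem:regret}. As $31/64<1/2$, the terms with $\Delta$ can be dropped, and
\[
\tau\sum_{k=0}^{T-1}h_k\leq2h_0+\tau\|G\|\,\|x_0-y\|-\frac{b^2T^{b-1}}{192L}\|G\|^2\leq2h_0+\frac{48L\tau^2\|x_0-y\|^2}{b^2T^{b-1}} .
\]
With $\tau=8/T$, the left-hand side is at least $8h(\bar x)$ by convexity. This proves \eqref{eq:stage}.
\end{proof}

\begin{remark}\label{rem:convex}
Theorem~\ref{thm:stage} already improves the order of the general $O(1/N)$ estimate \cite[Theorem 1]{ASPAR} when a solution is interior. Run the algorithm repeatedly, each time from the previous output, with $T=\lceil2^{i/2}\rceil$ in run $i=1,2,\ldots$. Let $\varepsilon_i$ be the error after run $i$, and put $C=384LR^2/b^2$. Then $\varepsilon_0\leq LR^2/2$ and $\varepsilon_i\leq\varepsilon_{i-1}/4+C2^{-i(1+b)/2}$. By induction, $\varepsilon_i\leq2C2^{-i(1+b)/2}$. So $N$ calls give the error $O\big(LR^2b^{-2}N^{-1-b}\big)$.
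\end{remark}

\subsection{The case of a gradient dominated objective}

Under gradient dominance we restart the algorithm with a fixed $T$. The minimizer need not be unique.

\begin{theorem}\label{thm:upper}
In addition to the assumptions of Theorem~\ref{thm:stage}, let $f$ be gradient dominated with constant $\mu$, and let $T=\lceil(8000K)^\gamma\rceil$. Then $h(\bar x)\leq h(x_0)/2$. Consequently, for $\varepsilon\in(0,1)$, restarts of Algorithm~\ref{alg} find a point $x\in Q$ with $h(x)\leq\varepsilon h(x_0)$ using at most
\[
\big\lceil(8000K)^\gamma\big\rceil\,\big\lceil\log_2(1/\varepsilon)\big\rceil
\]
calls of each kind.
\end{theorem}

\begin{proof}
By \eqref{eq:QG} and $b\geq2t/\pi$, the last term in \eqref{eq:stage} is at most
\[
\frac{768L}{\mu b^2T^{1+b}}\,h(x_0)\leq\frac{192\pi^2K}{8000K}\,h(x_0)\leq\frac{h(x_0)}4 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:affine}
If the iterates may leave $Q$, no norm has to be evaluated at all. Suppose that the diameter of $Q$ is at most $D$, where $D>2r$. Put $d_k=\LMO(-m_k)-\LMO(m_k)$ and $v_k=\langle m_k,d_k\rangle d_k/D^2$, with $v_k=0$ if $m_k=0$. Since $\langle m_k,d_k\rangle\geq2r\|m_k\|$ and $\|d_k\|\leq D$,
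\[
\|v_k-m_k\|^2\leq\|m_k\|^2-\frac{\langle m_k,d_k\rangle^2}{D^2}\leq\Big(1-\frac{4r^2}{D^2}\Big)\|m_k\|^2 .
\]
Replace $R$ by $D/2$ in \eqref{eq:notation}, and define the iterates by \eqref{eq:step} with $w_k=0$. The same proofs then give the error estimates of Theorems~\ref{thm:stage} and~\ref{thm:upper}, with two LMO calls per iteration. For fixed numerical parameters this method is affine invariant, so it does not need to know the inner product in which the assumptions hold. If the minimizer is unique, \eqref{eq:QG} shows that the output is feasible once its error is at most $\mu r^2/2$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{The case of arbitrary methods of Frank--Wolfe type}

We will place a chain quadratic in a Euclidean space whose coordinate basis is not orthogonal, but whose coordinate truncations have norms below $R/r$. The inner product is given by the weight in the following lemma. In this subsection $\beta$ denotes a new parameter.

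\begin{lemma}\label{lem:weight}
Let $\delta\in(0,1)$, $\beta=1-\delta$, $L=8t$ and $\mu=\delta^{1+b}/(4t)$, and suppose that $\mu\leq L$. On the unit circle put
\[
W(z)=\frac{|1-\beta z|^2}{\min\big\{L,\max\{\mu,|1-\beta z|^{1+b}\}\big\}},\qquad H(z)=(1-\beta z)^{1-b}.
\]
Then $|W-tH|\leq\rho'W$ on the unit circle for some $\rho'<\rho$.
\end{lemma}

\begin{proof}
By compactness, it suffices to prove $|W-tH|<\rho W$ at every point. Write $1-\beta z=ue^{-i\psi}$, where $\delta\leq u<2$ and $|\psi|<\pi/2$, and put $\omega=W/|H|$. Expanding the square shows that the required inequality is equivalent to
\begin{equation}\label{eq:need}
t\Big(\omega+\frac1\omega\Big)<2\cos\big((1-b)\psi\big).
\end{equation}
From $|1-ue^{-i\psi}|=\beta$ we get $2u\cos\psi=u^2+1-\beta^2\geq u^2+\delta$. Also $\cos((1-b)\pi/2)=t$. So \eqref{eq:cos} with $p=1-b$ gives
\begin{equation}\label{eq:have}
2\cos\big((1-b)\psi\big)\geq2t+(1-b)^2\Big(u+\frac\delta u\Big).
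\end{equation}

If $\mu\leq u^{1+b}\leq L$, then $\omega=1$, and \eqref{eq:need} follows.

If $u^{1+b}>L$, then $t<1/2$, $\omega>1$ and $t\omega=u^{1+b}/8\leq u/4$. If $u^{1+b}<\mu$, then $t<1/4$, $\omega<1$ and $t/\omega=\frac14(\delta/u)^{1+b}\leq\delta/(4u)$. In both cases the left-hand side of \eqref{eq:need} is at most $t+\frac14(u+\delta/u)$. Moreover, $b<1/3$, so $(1-b)^2>1/4$, and \eqref{eq:need} again follows from \eqref{eq:have}.
\end{proof}

We now state the main lower bound.

\begin{theorem}\label{thm:lower}
Let $0<r<R$ and $0<\mu\leq L$ be such that $K>32$. Put $\delta=(32/K)^\gamma$, let $N\geq0$ be an integer, and let $n=N+2\lceil1/\delta\rceil$. There exist a $\mu$-strongly convex quadratic $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient, a convex compact set $Q$ satisfying \eqref{eq:balls}, and a point $x_0\in Q$, $x_0\ne x^*$, with the following property. If a method of Frank--Wolfe type makes at most $N$ LMO calls, or at most $N$ gradient evaluations, then its output $x$ satisfies
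\begin{equation}\label{eq:lower}
h(x)\geq\frac12\Big(1-\Big(\frac{32}K\Big)^\gamma\Big)^{2N}h(x_0).
\end{equation}
This holds however the LMO breaks ties.
\end{theorem}

\begin{proof}
The constants in Lemma~\ref{lem:weight} have ratio $32t^2/\delta^{1+b}=t^2K=L/\mu$. Since $f$ may be multiplied by a positive number, we assume that $L$ and $\mu$ are those constants. We take $\beta,W,H,\rho'$ from the lemma.

\emph{The space.} Let $E_k$ be the space of real polynomials of degree less than $k$. We equip $E_n$ with the inner product
\[
\langle x,y\rangle=\int x\,\overline y\,W .
\]
It is real because $W(\bar z)=W(z)$, so $E_n$ is isometric to $\mathbb R^n$. Let $P_k:E_n\to E_k$ delete all terms of degree at least $k$.

Let $x'=P_kx$ and $x''=x-x'$. On the unit circle, $x''\overline{x'}$ contains only positive powers of $z$. Since $H$ is analytic in a neighbourhood of the closed unit disc, $\int x''\overline{x'}H=0$. Therefore
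\[
|\langle x'',x'\rangle|=\Big|\int x''\,\overline{x'}\,(W-tH)\Big|\leq\rho'\|x'\|\,\|x''\| .
\]
It follows that $\|x\|^2\geq\|x'\|^2-2\rho'\|x'\|\|x''\|+\|x''\|^2\geq(1-\rho'^2)\|x'\|^2$. As $1-\rho'^2>t^2$, we conclude that
\begin{equation}\label{eq:basis}
\nu:=\max_{1\leq k\leq n}\|P_k\|<\frac1t .
\end{equation}

\emph{The objective.} Put
\[
f(x)=\frac12\int|Z_x|^2,\qquad Z_x(z)=1-(1-\beta z)x(z).
\]
Its second derivative in the direction $y$ is $\int|1-\beta z|^2|y|^2$. By the definition of $W$, this lies between $\mu\|y\|^2$ and $L\|y\|^2$. Consider the increasing family of subspaces
\[
V_k=\{g\in E_n:\ \langle g,y\rangle=\langle g,P_ky\rangle\text{ for all }y\in E_n\}.
\]
If $x\in E_k$, then $\deg Z_x\leq k$. So $\langle\nabla f(x),y\rangle=-\int\overline{Z_x}\,(1-\beta z)y$ depends only on the terms of $y$ of degree at most $k$. In other words,
\begin{equation}\label{eq:chainf}
x\in E_k,\ k<n\quad\Longrightarrow\quad\nabla f(x)\in V_{k+1}.
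\end{equation}

As $x$ ranges over $E_k$, the polynomial $Z_x$ ranges over all real polynomials of degree at most $k$ that equal $1$ at $1/\beta$. By the Cauchy--Schwarz inequality for the coefficients,
\[
F_k:=\min_{E_k}f=\frac1{2\sum_{j=0}^k\beta^{-2j}}=\frac{(1-\beta^2)\beta^{2k}}{2(1-\beta^{2k+2})}.
\]
Let $k_0=\lceil1/\delta\rceil$, so that $n=N+2k_0$ and $\beta^{2k_0}\leq e^{-2}$. Let $x_0$ and $x^*$ minimize $f$ on $E_{k_0}$ and on $E_n$, respectively. They differ because $F_n<F_{k_0}$. The formula for $F_k$ gives
\[
F_{k_0+N}\geq(1-e^{-2})\beta^{2N}F_{k_0},\qquad F_n\leq e^{-2}F_{k_0+N}.
\]
Thus every $x\in E_{k_0+N}$ satisfies
\begin{equation}\label{eq:gap}
h(x)\geq F_{k_0+N}-F_n\geq(1-e^{-2})^2\beta^{2N}F_{k_0}\geq\tfrac12\beta^{2N}h(x_0).
\end{equation}

\emph{The feasible set.} By \eqref{eq:basis}, we can choose $c_1>c_2>\dots>c_n=1$ with $c_1\nu<1/t$. Let $B$ be the unit ball of $E_n$, let $d=\|x_0-x^*\|$, and for $\Lambda>1$ put
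\[
Q_0=\conv\bigcup_{j=1}^nc_jP_jB,\qquad Q=x_0+\Lambda d\,Q_0 .
\]
Since $P_n$ is the identity, $B\subset Q_0\subset c_1\nu B$. Hence
\begin{equation}\label{eq:radii}
B\big(x^*,(\Lambda-1)d\big)\subset Q\subset B\big(x^*,(c_1\nu\Lambda+1)d\big).
\end{equation}
We take $\Lambda$ so large that the ratio of the outer radius to the inner one is at most $1/t$.

Let $0\neq g\in V_k$. For $j\geq k$ we have $\langle g,P_jy\rangle=\langle g,y\rangle$, so the minimum of $\langle g,\cdot\rangle$ on $c_jP_jB$ equals $-c_j\|g\|$. It is strictly larger for $j>k$ than for $j=k$. Therefore every minimizer on $Q_0$ is a convex combination of points of the sets with $j\leq k$, and so lies in $E_k$. As $x_0\in E_{k_0}$, we obtain
\begin{equation}\label{eq:chainQ}
0\neq g\in V_k,\ k_0\leq k\leq n\quad\Longrightarrow\quad\LMO(g)\in E_k .
\end{equation}

\emph{The trajectory.} Initially the affine hull available to the method lies in $E_{k_0}$. By \eqref{eq:chainf} and \eqref{eq:chainQ}, it lies in $E_{k_0+i}$ after $i$ LMO calls. By the same two implications, after $i$ gradient evaluations all known gradients lie in $V_{k_0+i}$, and the hull stays in $E_{k_0+i}$ until the next evaluation. Under either restriction on the number of calls, the output belongs to $E_{k_0+N}$, and \eqref{eq:gap} gives \eqref{eq:lower}.

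Finally, replace $Q$, $x_0$ and $f$ by $\sigma Q$, $\sigma x_0$ and $\sigma^2f(\cdot/\sigma)$, where $\sigma=r/((\Lambda-1)d)$. This preserves $L$, $\mu$ and the argument above, and it turns \eqref{eq:radii} into \eqref{eq:balls}.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the complexity.

\begin{corollary}\label{cor}
Let $K\geq128$ and $0<\varepsilon\leq1/4$. Consider all problems, in all dimensions, that satisfy the assumptions of Theorem~\ref{thm:upper} with given $L,\mu,r,R$. The least number $N(\varepsilon)$ of LMO calls with which a method of Frank--Wolfe type can guarantee a point $x\in Q$ with $h(x)\leq\varepsilon h(x_0)$ satisfies
\[
\frac{K^\gamma}{256}\ln\frac1\varepsilon\leq N(\varepsilon)\leq\big\lceil(8000K)^\gamma\big\rceil\Big\lceil\log_2\frac1\varepsilon\Big\rceil .
\]
The same bounds hold for the number of gradient evaluations.
\end{corollary}

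\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Since $\gamma>1/2$, we have $\delta\leq1/2$, so $1-\delta\geq e^{-2\delta}$. By \eqref{eq:lower}, a successful method must satisfy $e^{-4\delta N}\leq2\varepsilon\leq\sqrt\varepsilon$. It remains to use $\delta\leq32K^{-\gamma}$.
\end{proof}

\begin{remark}
The exponent $1+b$ of Remark~\ref{rem:convex} cannot be increased either. Fix $t'\in(t,1)$, and let $b'=\frac2\pi\arcsin t'$. For large $N$, carry out the construction of Theorem~\ref{thm:lower} with $t'$ in place of $t$ and with $\mu=L/(32t'^2N^{1+b'})$, so that $\delta=1/N$. Since $c_1\nu<1/t'$, a value of $\Lambda$ depending only on $t$ and $t'$ makes the ratio of the radii in \eqref{eq:radii} at most $1/t$. After rescaling, $\|x_0-x^*\|=r/(\Lambda-1)$, and $h(x_0)\geq\frac\mu2\|x_0-x^*\|^2$. The error after $N$ calls is therefore at least $c(t,t')Lr^2N^{-1-b'}$ with $c(t,t')>0$. Here $b'$ can be arbitrarily close to $b$.
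\end{remark}

\subsection{The case of the classical method with arbitrary step sizes}

It remains to check that the gain in Theorem~\ref{thm:upper} cannot come from a better step-size rule, or from a better analysis of the adaptive one. The following example forces the zigzagging known from \cite{CC}, whatever the steps are.

\begin{proposition}\label{prop}
Let $0<\mu\leq L$, $R\geq4r$ and $K>176$. There exist a $\mu$-strongly convex quadratic on $\mathbb R^2$ with $L$-Lipschitz gradient, a trapezoid $Q$ satisfying \eqref{eq:balls}, and a point $x_0\in Q$, $x_0\neq x^*$, with the following property. If the LMO returns vertices, then for all step sizes $\alpha_k\in[0,1]$ the iterates \eqref{eq:FW} satisfy
\[
h(x_k)\geq\frac12\Big(1-\frac{176}K\Big)^{2k}h(x_0),\qquad k\geq0 .
\]
\end{proposition}

\begin{proof}
By scaling, assume that $\mu=r=1$. Write points as $x=(Rw/4,\,y)$, put $M=K/16>11$, and let
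\[
f(x)=\tfrac12(Mw^2+y^2).
\]
The Hessian in the variable $x$ has eigenvalues $L$ and $1$, and $x^*=0$. Let $Q$ have the lower vertices $(w,y)=(\pm1,-1)$ and the upper vertices $(w,y)=(\pm2,3)$. It contains the rectangle $|w|,|y|\leq1$, and hence the unit disc. Its vertices have norms at most $\sqrt{R^2/4+9}\leq R$. We start at $(w,y)=(0,1/3)$ and follow the quantity
\[
\Psi=y+\tfrac43|w|=\max\{\ell_+,\ell_-\},\qquad\ell_\pm=y\pm\tfrac43w .
\]

Suppose that the LMO returns an upper vertex. Both linear forms $\ell_\pm$ are at least $1/3$ there, so $\Psi(x_{k+1})\geq\min\{\Psi(x_k),1/3\}$.

Suppose that it returns a lower vertex. One of the forms $\ell_\pm$ equals $1/3$ there. Let $(w,y)$ be the coordinates of $x_k$. Comparing the best lower vertex with the best upper one gives $-M|w|-y\leq-2M|w|+3y$, that is, $M|w|\leq4y\leq4\Psi(x_k)$. Hence
\[
\ell_\pm(x_k)\geq\Psi(x_k)-\frac83|w|\geq\Big(1-\frac{11}M\Big)\Psi(x_k),
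\]
and $\Psi(x_{k+1})\geq\min\{(1-11/M)\Psi(x_k),1/3\}$.

By induction, $\Psi(x_k)\geq\frac13(1-11/M)^k$. The Cauchy--Schwarz inequality gives $\Psi^2\leq2\big(1+\frac{16}{9M}\big)f\leq4f$. Since $f(x_0)=1/18$, the claim follows.
\end{proof}

\section*{Conclusion}

We have determined how far the geometric rate of the adaptive Frank--Wolfe method can be improved for smooth convex gradient dominated functions on Euclidean space with an interior solution. If only the step sizes may be changed, the estimate \eqref{eq:known} has the right order for $R\geq4r$. If the method may combine past gradients and past answers of the oracle, the optimal dimension-free complexity for $K\geq128$ and $\varepsilon\leq1/4$ is $K^\gamma\ln(1/\varepsilon)$ up to absolute constants, where $1/\gamma=1+\frac2\pi\arcsin(r/R)$. Without gradient dominance, the same number $1/\gamma$ is the optimal exponent of the sublinear rate.

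The absolute constants have not been optimized, and the gain $K^{1-\gamma}$ is substantial only when $\ln K$ is large compared with $R/r$. Algorithm~\ref{alg} stores the history of one run and, unlike the method of \cite{ASPAR}, needs the constants of the problem in advance. We do not know whether backtracking can remove this requirement at no cost in the order of the estimate.

\end{document}
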